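# On the Cost of Ex-Post Participation in Robust Dynamic Selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one good in each of $T$ rounds. The buyer's values are independent draws from a known distribution $G$ with mean one, multiplied by a scale in $[0,1]$ that only he knows. Balseiro, Kim, and Russo showed that the minimax regret is $T/e$ when the buyer must break even in expectation. They conjectured that it is asymptotically the same when he must break even with probability one. We disprove the conjecture for every $G$ with a positive density on $(0,\infty)$. For such $G$, we characterize the rents that are implementable in the long run, and we express the limiting regret per round as the value of a static program. This value always exceeds $1/e$, and for lognormal distributions it approaches the trivial value $1$ as the variance grows. Without allocation lotteries, no mechanism earns more per round than the static monopoly revenue from any type below the highest. With lotteries, the gain on types at most $1/2$ is at most logarithmic in the ratio of surplus to monopoly revenue, and this order is attained.

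**Keywords:** robust mechanism design • minimax regret • ex-post individual rationality • sequential screening

## 1. Introduction

A platform that sells to the same customer every day can earn more from a subscription than from pricing each transaction. A subscription, however, may cost the customer more than the service turns out to be worth. The platform may therefore wish to promise that he never ends the relationship at a loss. How much does this promise cost?

The law of large numbers suggests that it costs little over a long horizon, and this is correct when the distribution of values is known. Balseiro, Kim, and Russo (2021), henceforth BKR, consider a seller who knows the distribution only up to scale. They prove that a menu of subscriptions attains the minimax regret $T/e$. In the discussion following their Proposition 5, they conjecture that an ex-post individually rational mechanism attains this value asymptotically.

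We show that the promise is costly at every horizon, provided that values have a positive density on $(0,\infty)$. The reason is that it must also be kept after very unlikely histories, which a dishonest buyer can reach at will. A high type is owed an information rent. If his reports are persistently low, the seller must either pay this rent in cash or keep supplying goods that she cannot fully charge for. Both options attract low types, so rents leak downward.

### 1.1. Contributions

Throughout, $G$ has mean one and a positive density on $(0,\infty)$. This covers both examples of BKR, the exponential and the lognormal. Let $M$ be the static monopoly revenue of $G$.

First, we identify a family of linear inequalities that describes the leakage. It is necessary for every $T$ and sufficient in the limit, so it determines the limiting minimax regret per round, $\rho(G)$ (Theorem 1).

Second, we show that $\rho(G)>1/e$, which disproves the conjecture. We also show that $\rho(G)\ge 1-2\sqrt{M\ln(2e/M)}$, and that the seller captures at most a fraction $2M\ln(2e/M)$ of the surplus of any type $\tau\le 1/2$ (Theorem 2). Lognormal distributions show that $\rho(G)$ can be arbitrarily close to one and that the logarithm in the revenue bound is necessary (Proposition 2).

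Third, we obtain a futility result that does not rely on point masses as BKR's theorem does. Without allocation lotteries, the revenue per round from each type $\tau<1$ is at most $M\tau$ (Theorem 3). For exponential values, the results are as follows.

| Participation | Mechanisms | Minimax regret per round |
|---|---|---|
| Ex ante | All | $1/e\approx 0.368$ (BKR) |
| Ex post | All | Above $0.388$ for every $T$; at most $3/(2e)\approx0.552$ in the limit |
| Ex post | Lottery-free | $1-1/e\approx 0.632$ for every $T$, attained by a fixed price |

### 1.2. Related Work

**1.2.1. Robust Mechanism Design.** The constant $1/e$ originates in Bergemann and Schlag (2008). BKR extend it to scale families using the relaxation of Kakade et al. (2013). They also compute the regret $(1-1/e)T$ of static mechanisms for exponential values. We know of no earlier lower bound above $T/e$ for dynamic mechanisms under ex-post participation.

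**1.2.2. Ex-Post Participation.** Papadimitriou et al. (2016) show that dynamic mechanisms can beat static ones under ex-post participation. Ashlagi et al. (2016) and Mirrokni et al. (2016) characterize optimal mechanisms for independent values with known distributions, and Balseiro et al. (2018) obtain asymptotically full surplus extraction. Our account contracts, in which the buyer pays his bids and receives a final refund, come from this literature.

For a single good, Krähmer and Strausz (2015) give conditions under which ex-post participation removes the gains from the sequential screening of Courty and Li (2000). Bergemann et al. (2020) study when lotteries restore these gains. The importance of low types imitating high types is already visible in these papers. We determine how much of this effect survives repetition.

**1.2.3. Learning and Repeated Games.** Our construction uses approachability (Blackwell 1956) through no-regret learning (Abernethy et al. 2011), together with a statistical test in the spirit of Radner (1985). Mixing in a strictly truthful component to obtain exact incentives is also a known device (Nissim et al. 2012). Braverman et al. (2018) find a similar logarithmic gain over monopoly revenue in a different model, in which the buyer runs a learning algorithm.

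## 2. Model

The buyer privately knows his type $\tau\in[0,1]$. In round $t$ he observes his value $\tau\gamma_t$, where $\gamma_1,\dots,\gamma_T$ are independent draws from $G$. We may assume that he observes $\gamma_t$, since type $0$ can simulate it.

**Assumption 1.** *The distribution $G$ has mean one and a density that is positive on $(0,\infty)$.*

The seller commits to a mechanism. It collects a message in each round $0,\dots,T$, and in each round $t\ge1$ it selects, possibly at random, an allocation $a_t\in\{0,1\}$ and a payment $p_t\in\mathbb R$. It also recommends a strategy to each type. We call it *feasible* if two conditions hold for every type.¹

- *Incentive compatibility:* the recommended strategy maximizes expected total utility.
- *Ex-post individual rationality:* under this strategy, $\sum_t(\tau\gamma_ta_t-p_t)\ge0$ almost surely.

A mechanism is *lottery-free* if the recommended strategies are pure and each round's random draw is announced before that round's message. This class allows adaptive random posted prices, fees, and refunds.

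Let $U(\tau)$ and $R(\tau)$ be the buyer's expected utility (his *rent*) and the seller's expected revenue, both per round. Let $X(\tau)=\frac1T\mathbb E\sum_t\gamma_ta_t\in[0,1]$, so that $R=\tau X-U$. Type $\sigma$ can imitate type $\tau$, which gives
$$U(\sigma)\ge U(\tau)+(\sigma-\tau)X(\tau).$$
Hence $U$ is convex, nondecreasing, and 1-Lipschitz, and $R$ is nondecreasing. We write $U'$ for the left derivative (the right derivative at $0$). Since $X=U'$ outside a countable set,
$$\frac{U(\tau)}\tau-\frac{U(\sigma)}\sigma=\int_\sigma^\tau\frac{R(v)}{v^2}\,dv\ \ge\ R(\sigma)\Big(\frac1\sigma-\frac1\tau\Big),\qquad 0<\sigma<\tau\le1.\tag{1}$$

As in BKR, the benchmark is the full surplus $\tau T$. The minimax regret is
$$\mathrm{Regret}(T)=T\inf\ \sup_{\tau\in[0,1]}\{\tau-R(\tau)\},$$
where the infimum is over feasible mechanisms. Finally, let $M=\sup_p p\,\mathbb P(\gamma>p)\in(0,1]$.

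## 3. The Cost of Ex-Post Participation

Assumption 1 is in force throughout.

### 3.1. The Leakage Constraint

A *tariff* is a nondecreasing function $x:\mathbb R_+\to[0,1]$ that maps a report to an allocation probability. A *posted price* is the tariff $\mathbf 1\{b\ge p\}$ for some $p\in[0,\infty]$. Write $u_x(b)=\int_0^bx$ and $\bar u_x=\mathbb Eu_x(\gamma)$. For $s,k\in[0,1]$, define
$$\phi_{x,k}(\theta)=\sup_{b\ge0}\{(\theta-b)x(b)+ku_x(b)\},$$
$$D_x(s,k)=k\bar u_x-\mathbb E\phi_{x,k}(s\gamma),\qquad C(s,k)=\sup_xD_x(s,k).$$
Here $\phi_{x,k}$ is the payoff of a buyer who pays his bid when he wins and values the refund $u_x(b)$ at the rate $k$. The supremum may be restricted to $b\le\theta$, because $(\theta-b)x(b)+u_x(b)$ is maximal at $b=\theta$ and $u_x$ is nondecreasing. The zero tariff shows that $C\ge0$.

Let $\mathcal U$ be the set of convex, nondecreasing, 1-Lipschitz functions $U:[0,1]\to\mathbb R_+$ that satisfy
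$$U(s\tau)\ \ge\ kU(\tau)-\tau C(s,k)\qquad\text{for all }\tau,s,k\in[0,1].\tag{L}$$
Define
$$r(U)=\sup_\tau\{\tau-\tau U'(\tau)+U(\tau)\},\qquad \rho(G)=\inf_{U\in\mathcal U}r(U).$$
Without (L), this is the program of Bergemann and Schlag, and its value is $1/e$.

### 3.2. Main Results

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $T$, the rent of every feasible mechanism belongs to $\mathcal U$.*

*(b) Let $U\in\mathcal U$ and $\eta\in(0,1/4)$. For all sufficiently large $T$, some feasible mechanism has rent*
$$W(\tau)=(1-3\eta)U(\tau)+\eta\,(9+\tau+\tau^2/2)$$
*and revenue at least $\tau U'(\tau)-U(\tau)-12\eta$ for every $\tau$. It gives a truthful buyer nonnegative realized utility in every round.*

*Consequently, $\mathrm{Regret}(T)\ge\rho(G)T$ for every $T$, and $\mathrm{Regret}(T)/T\to\rho(G)$.*

**Theorem 2.** *Suppose Assumption 1 holds, and let $m=M\ln(2e/M)$. Then*
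$$\rho(G)>1/e\qquad\text{and}\qquad\rho(G)\ge1-2\sqrt m.$$
*Moreover, for every $T$, every feasible mechanism has $R(\tau)\le2m\tau$ for all $\tau\le1/2$.*

**Theorem 3.** *Suppose Assumption 1 holds. For every $T$, every feasible lottery-free mechanism has $R(\tau)\le M\tau$ for all $\tau<1$. Its worst-case regret is therefore at least $(1-M)T$.*

### 3.3. Proof Sketch for Theorem 1

Part (a) is the first statement of the following lemma, which is proved in Appendix A.1.

**Lemma 1 (Lower Bound).** *The rent of a feasible mechanism satisfies (L). If the mechanism is lottery-free, then (L) holds with $C$ replaced by the supremum of $D_x$ over posted prices.*

Let type $s\tau$ imitate type $\tau$, using inputs $b_t$ in place of $\gamma_t$. He receives the utility that type $\tau$ would have obtained had the inputs been true, plus the value that he concealed. The first term is nonnegative by ex-post individual rationality, so it is at least $k$ times itself. The envelope formula splits this term into contributions from single rounds. The imitator then maximizes round by round, which produces $\phi_{x,k}$.

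For part (b), each type starts on a contract that is close to a subscription. If his reports fall far behind, the seller switches to a safeguard. The safeguard must keep the final refund nonnegative while limiting the payoff of every possible imitator. Constraint (L) says that any weighted average of these requirements can nearly be met by one tariff. A no-regret algorithm over the weights then meets all of them approximately (Appendix A.2). Appendix A.3 makes both incentive compatibility and participation exact.

### 3.4. Proofs of Theorems 2 and 3

**Lemma 2.** *If $0\le k\le s$ and $0<s<1$, then $\rho(G)\ge\dfrac{s\ln(1/s)-C(s,k)}{1-k}$.*

*Proof.* Let $U\in\mathcal U$ and $r=r(U)$. Integrating $(U/\tau)'\ge(\tau-r)/\tau^2$ over $[s,1]$ gives
$$U(s)\le sU(1)-s\ln(1/s)+(1-s)r.$$
Combining this with (L) at $\tau=1$ yields
$$(1-s)r+(s-k)U(1)\ge s\ln(1/s)-C(s,k).$$
Finally, $U(1)\le r$ because $U'(1)\le1$. ∎

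**Lemma 3.** *For $0<c\le s$,*
$$C(s,k)\le\sup_{p\ge0}\Big\{k\,\mathbb E(\gamma-p)_+-k\,\mathbb E(c\gamma-p)_+-(s-c)\,\mathbb E[\gamma;\,c\gamma>p]\Big\}.\tag2$$
*In particular, $C(s,s)\le sM\ln\big(e/(sM)\big)$.*

*Proof.* Bound $\phi_{x,k}(s\gamma)$ from below by choosing $b=c\gamma$. The resulting upper bound on $D_x$ is linear in $x$, and every tariff is almost everywhere a mixture of posted prices. This gives (2).

For $k=s$, the expression in braces equals
$$s\,\mathbb E[\gamma-p;\ p<\gamma\le p/c]+(1-s)c\,\mathbb E[\gamma;\,c\gamma>p].$$
This is at most
$$s\int_p^{p/c}\mathbb P(\gamma>v)\,dv+c\le sM\ln(1/c)+c.$$
Take $c=sM$. ∎

*Proof of Theorem 2.* Let $s=1/e$ and $c=s/2$. Choose $p_0$ with $\mathbb E(\gamma-p_0)_+\le1/(2e)$, and put $k=c\,\mathbb E[\gamma;\,c\gamma>p_0]\in(0,s)$. The expression in (2) is at most $0$ for $p\le p_0$ and at most $k/(2e)$ for $p\ge p_0$. By Lemma 2,
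$$\rho(G)\ge\frac1e\cdot\frac{1-k/2}{1-k}>\frac1e.$$

Next, for $k=s\in[1/2,1)$, Lemmas 2 and 3 give $\rho(G)\ge s-m/(1-s)$. If $m\le1/4$, take $s=1-\sqrt m$. Otherwise the claimed bound is trivial.

Finally, let $0<\tau\le1/2$. Apply (L) to type $2\tau$ with $s=k=1/2$. Together with (1), this gives $R(\tau)/(2\tau)\le2C(\tfrac12,\tfrac12)\le m$. Also $R(0)=-U(0)\le0$. ∎

*Proof of Theorem 3.* For a posted price $p$ we have $\phi_{x,k}(\theta)=(\theta-p)_+$. Hence
$$D_x(s,s)=s\int_p^{p/s}\mathbb P(\gamma>v)\,dv\le sM\ln(1/s).$$
Let $0<\sigma<\tau\le1$. Lemma 1 with $k=s=\sigma/\tau$, together with (1), gives
$$R(\sigma)(1/\sigma-1/\tau)\le M\ln(\tau/\sigma).$$
Letting $\tau\downarrow\sigma$ yields $R(\sigma)\le M\sigma$. Letting $\sigma\uparrow1$ gives the regret bound. ∎

## 4. Applications

Proofs for this section are in Appendix B.

### 4.1. Exponential Values

**Proposition 1.** *If $G$ is exponential with mean one, then $0.388<\rho(G)\le3/(2e)$. Among feasible lottery-free mechanisms, the minimax regret is exactly $(1-1/e)T$ for every $T$.*

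BKR's example of the value of dynamics therefore survives ex-post participation only in part, and only if the seller uses lotteries.

### 4.2. Lognormal Values

**Proposition 2.** *Let $\ln\gamma$ be normal with mean $-\varsigma^2/2$ and variance $\varsigma^2$. As $\varsigma\to\infty$,*
$$\rho(G)\ge1-O\big(\sqrt{\ln\varsigma/\varsigma}\,\big).$$
*The supremum of $R(1/2)$ over all horizons and feasible mechanisms is $\Theta(\ln\varsigma/\varsigma)$, whereas $M\le1/(\varsigma\sqrt{2\pi})$.*

Never trading has regret $T$. Thus no constant below one can replace $1/e$ in the conjecture uniformly over $G$.

## 5. Interpretation and Necessity of the Assumptions

### 5.1. Participation with Probability One

BKR's mechanism allocates with probability $(1+\ln\tau)_+$ and charges $(\tau-1/e)_+$ in each round. Add a subsidy of $\eta$ per round. Incentives are unchanged, and the regret becomes $(1/e+\eta)T$.

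Choose $B$ with $\mathbb E(\gamma-B)_+\le\eta/2$. Truncating $\gamma_t$ at $B$ and applying Hoeffding's inequality shows that total utility is negative with probability at most $\exp(-\eta^2T/(2B^2))$. The conjecture therefore holds if exponentially rare losses are tolerated. Removing those rare losses costs an amount linear in $T$.

### 5.2. The Presence of a Higher Type

Suppose that $\tau$ is known. Ask for reports $b_t$ of $\gamma_t$, and sell at the price $\tau b_t$ until $\sum_j(1-b_j)$ first exceeds $\eta T-1$. At the end, refund $\tau(\eta T+\sum_j(b_j-1))\ge0$, summing over the rounds with a sale.

Every strategy yields expected utility $\eta\tau T$, and a truthful buyer never loses. By the law of large numbers, revenue per round tends to $(1-\eta)\tau$. So the benchmark is asymptotically unchanged if it, too, must respect ex-post participation. The loss in our theorems comes from the rent owed to higher types.

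## 6. Conclusion

For scale families with a positive density on $(0,\infty)$, ex-post participation adds exactly the constraints (L) to the long-run screening problem. These constraints always raise the minimax regret, and they can remove almost all of the seller's guarantee.

We have not found $\rho(G)$ in closed form for exponential values, nor the rate of convergence in Theorem 1. Our lower bound also does not cover bounded or discrete distributions, and it would be interesting to know for which of them the conjecture holds.

## Endnotes

¹ We consider strategies with integrable total utility. We impose incentive constraints only on distributions in the scale family, which makes the lower bounds stronger. The construction is likewise claimed only for this family.

² For the tariffs that we use, $bx(b)-u_x(b)$ is bounded. Replacing $a_t$ by $x_t(b_t)$ therefore changes total utility by a discrete-time local martingale with an integrable terminal value, which has mean zero.

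## Appendix A. Missing Proofs from Section 3

### A.1. Proof of Lemma 1

The case $\tau=0$ is trivial, so fix $\tau>0$. Any buyer can run the strategy recommended to type $\tau$ as if his values were $\tau b_1,\dots,\tau b_T$. We call the $b_t$ his *inputs*.

Let $h_t$ consist of the inputs before round $t$. For a lottery-free mechanism, let it also contain the random draws announced up to round $t$. Put
$$Y=\sum_t(b_ta_t-p_t/\tau).$$
Given $h_t$ and $b_t=b$, let $x_t(h_t,b)$ be the probability that $a_t=1$. Let $Y_t(h_t,b)$ be the expectation of $Y$ when later inputs are independent draws from $G$.

We use only deviations in which $b_t$ is a function of $h_t$, $\gamma_t$, and fresh randomness, and has a density given $h_t$. By Assumption 1, the resulting law of play is absolutely continuous with respect to that of truthful play. Hence $Y\ge0$ almost surely, and incentive compatibility gives
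$$\frac{TU(s\tau)}\tau\ \ge\ \mathbb EY+\mathbb E\sum_t(s\gamma_t-b_t)\,x_t(h_t,b_t).\tag3$$

**Step 1: The envelope formula.** For almost every $(h_t,\gamma,b)$,
$$Y_t(h_t,\gamma)\ge Y_t(h_t,b)+(\gamma-b)x_t(h_t,b).$$
Otherwise type $\tau$ would gain by drawing an independent $b\sim G$ in round $t$ and using it whenever the inequality fails.

Fix $h_t$ outside a null set, and define
$$f(v)=\operatorname*{ess\,sup}_b\{Y_t(h_t,b)+(v-b)x_t(h_t,b)\}.$$
Then $f\le Y_t(h_t,\cdot)$ almost everywhere, and $f$ is convex, nondecreasing, and 1-Lipschitz. For almost every $b$, the affine function in braces lies below $f$ at all rational $v$, and hence everywhere. Evaluating it at $v=b$ shows that $Y_t(h_t,b)=f(b)$ and $x_t(h_t,b)=f'(b)$ for almost every $b$.

After a change on null sets, $x_t=x_t(h_t,\cdot)$ is therefore a tariff, and
$$Y_t(h_t,b)=\mathbb E_\gamma Y_t(h_t,\gamma)+u_{x_t}(b)-\bar u_{x_t}.$$
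If the mechanism is lottery-free, then $x_t$ takes values in $\{0,1\}$ and is a posted price.

The first term on the right has expectation $TU(\tau)/\tau$ for $t=1$, and $\mathbb EY_{t-1}(h_{t-1},b_{t-1})$ for $t>1$. For integrable inputs, telescoping gives
$$\mathbb EY=\frac{TU(\tau)}\tau+\mathbb E\sum_t\big(u_{x_t}(b_t)-\bar u_{x_t}\big).\tag4$$

**Step 2: The deviation.** Since $Y\ge0$, we have $\mathbb EY\ge k\,\mathbb EY$. Substituting (4) in (3) gives
$$\frac{U(s\tau)-kU(\tau)}\tau\ \ge\ \frac1T\,\mathbb E\sum_t\big[(s\gamma_t-b_t)x_t(b_t)+ku_{x_t}(b_t)-k\bar u_{x_t}\big].\tag5$$

Fix $\delta>0$ and draw $\xi_t$ uniformly from $(0,\delta)$. Let $b_t$ maximize the bracket over the points $\xi_t+j\delta$, $j=0,1,\dots$, that lie in $[0,s\gamma_t+\delta]$. This input is integrable and has a density given $h_t$.

Every $b\in[0,s\gamma_t]$ has such a point in $[b,b+\delta]$. Because $x_t$ and $u_{x_t}$ are nondecreasing, moving from $b$ to that point lowers the bracket by at most $\delta$. The right side of (5) is thus at least $-\frac1T\sum_t\mathbb ED_{x_t}(s,k)-\delta$. Let $\delta\to0$. ∎

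### A.2. The Safeguard

**Lemma 4.** *Fix $U\in\mathcal U$, $\epsilon\in(0,1)$, and $B_0\ge1$. There are $B\ge B_0$, $L<\infty$, and $\delta\in(0,\epsilon]$ such that the following holds for all large $T$, uniformly in $\tau\in(0,1]$.*

*Let the signal of a report $b_t\ge0$ be $\tilde b_t=(b_t\wedge B)+\xi_t$, where $\xi_t$ is uniform on $[0,\delta]$ and is drawn after the report. There is a rule that uses earlier signals to choose an $L$-Lipschitz tariff $y_t$, constant on $[B,\infty)$, with the following properties. Write $c_t(b)=U(\tau)+\tau(u_{y_t}(b)-\bar u_{y_t})$. For every $n\le T$:*

*(i) on every path, $\sum_{t\le n}c_t(b_t)\ge-\epsilon T$;*

*(ii) for every $\sigma\in[0,1]$ and every reporting strategy,*
$$\mathbb E\sum_{t\le n}\big[(\sigma\gamma_t-\tau b_t)y_t(b_t)+c_t(b_t)\big]\le nU(\sigma)+\epsilon T.$$

*Proof.* Let $N=\lceil4/\epsilon\rceil$ and $\Sigma=\{1/N,2/N,\dots,1\}$.

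**Step 1: Finitely many tariffs suffice.** Replacing $x(b)$ by $x(b\wedge B)$ does not increase $\phi_{x,k}$, and it lowers $\bar u_x$ by at most $\mathbb E(\gamma-B)_+$. Replacing $x(b)$ by $x(b+v)$, for $v\ge0$, does not lower $\bar u_x$, and it raises $\phi_{x,k}$ by at most $v$. Averaging over small $v$ produces a Lipschitz tariff, and $D_x$ is concave in $x$. In addition, $D_x$ is Lipschitz in $(s,k)$, uniformly in $x$.

By compactness, there is a finite set $\mathcal Y$ of Lipschitz, eventually constant tariffs such that
$$\max_{y\in\mathcal Y}D_y\ge C-1/N\quad\text{on }[0,1]^2.$$
This set determines $L$ and $B\ge B_0$.

**Step 2: One round.** Let $\nu$ be a strictly positive probability vector on $\Sigma\cup\{*\}$. Put
$$\bar\sigma=\frac{\sum_{\sigma\in\Sigma}\nu_\sigma\sigma}{1-\nu_*},\qquad k=1-\frac{\nu_*}{1-\nu_*}.$$
If $k<0$ or $\bar\sigma>\tau$, let $y=0$ and $\hat X=0$. Otherwise let $s=\bar\sigma/\tau\in[1/N,1]$, choose $y\in\mathcal Y$ maximizing $D_y(s,k)$, and let
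$$\hat X(b)=\frac{\mathbb E\phi_{y,k}(s\gamma)+by(b)-ku_y(b)}s.$$
By the definition of $\phi$, every report $b$, however it depends on $\gamma$, satisfies
$$\mathbb E[\gamma\,y(b\wedge B)]\le\mathbb E\hat X(b\wedge B).\tag6$$

Let $c(b)=U(\tau)+\tau(u_y(b)-\bar u_y)$. For every $b$,
$$\bar\sigma\hat X(b)-\tau by(b)+kc(b)\le U(\bar\sigma)+1/N.\tag7$$
In the first case the left side is $kU(\tau)\le U(\bar\sigma)$. In the second it is $kU(\tau)-\tau D_y(s,k)$, and (L) applies.

Define gains
$$g_\sigma(b)=\sigma\hat X(b)-\tau by(b)+c(b)-U(\sigma),\qquad g_*(b)=-c(b).$$
By (7) and the convexity of $U$, we have $\sum_i\nu_ig_i(b)\le1/N$ for every $b$. On $[0,B+1]$, the gains and their Lipschitz constants are bounded by some $A\ge1$ that does not depend on $\nu$, $\tau$, or $T$. Set $\delta=1/(AN)$.

**Step 3: Many rounds.** Choose $\nu$ in each round by exponential weights, evaluating the gains at the signals. With $N+1$ experts, gains in $[-A,A]$, and a learning rate tuned to $T$, the regret after any $n\le T$ rounds is at most $A\sqrt{2T\ln(N+1)}$ on every path (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Hence, for every expert $i$ and all large $T$,
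$$\sum_{t\le n}g_{i,t}(b_t\wedge B)\le\frac TN+A\sqrt{2T\ln(N+1)}+A\delta T\le\frac{3T}N.$$

Taking $i=*$ proves (i), because $c_t$ is nondecreasing. The summand in (ii) is unchanged when $b_t$ is replaced by $b_t\wedge B$. Taking $i=\sigma$ and using (6) therefore proves (ii) for $\sigma\in\Sigma$, with error $3T/N$. Rounding any other $\sigma$ up to $\Sigma$ adds at most $T/N$. ∎

### A.3. Proof of Theorem 1(b)

**Step 1: Account contracts.** In round $0$ the buyer chooses a contract $\tau\in[0,1]$. In round $t$ he faces a tariff $x_t$, determined by the past, and reports $b_t\ge0$. With probability $x_t(b_t)$ he receives the good and pays $\tau b_t$. At the end he receives the refund
$$TW(\tau)+\tau\sum_t\big(u_{x_t}(b_t)-\bar u_{x_t}\big).\tag8$$
Type $\tau$ is recommended to choose contract $\tau$ and report $b_t=\gamma_t$. Apart from the refund, his utility is then zero in each round.

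For a tariff $x$, let $\ell_x(\gamma,b)=\int_b^\gamma(x(v)-x(b))\,dv\ge0$. For any strategy, define
$$X_x=\frac1T\mathbb E\sum_t\gamma_tx_t(b_t),\qquad\Lambda_x=\frac1T\mathbb E\sum_t\ell_{x_t}(\gamma_t,b_t).$$
Both are linear in the tariffs. We write $X_x^*$ for the value of $X_x$ under truthful reports. Type $\sigma$ obtains from contract $\tau$ the per-round utility²
$$V=W(\tau)+\Delta X_x-\tau\Lambda_x,\qquad\text{where }\Delta=\sigma-\tau.\tag9$$
Following the recommendation yields $W(\sigma)$. It therefore suffices to choose tariffs for which (8) is always nonnegative and $V\le W(\sigma)$ for all $\sigma$, $\tau$, and strategies.

Write $\alpha=1-3\eta$ and $q=U'(\tau)$. If $\tau\le\eta$, use the constant tariff $W'(\tau)=\alpha q+\eta+\eta\tau$. Then (8) is at least $T(W(\tau)-\tau)\ge0$, and $V\le W(\sigma)$ by convexity. From now on $\tau>\eta$, and all estimates are uniform in $\tau$.

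**Step 2: The tariffs.** Choose $B_0\ge1$ with $\mathbb E(\gamma-B_0)_+\le\eta$, and set
$$\kappa=\frac{\eta^2}{16},\qquad K=\frac{2e^{B_0}}{\eta^2},\qquad\Delta_0=\frac{\kappa\eta}{4K},\qquad\epsilon=\frac{\eta\Delta_0^2}8.$$
Take $B$, $L$, $\delta$, and the signals from Lemma 4. Let $y_t\equiv q$ up to and including the first round $j$ with $\sum_{t\le j}(1-\tilde b_t)>3\eta T$. After that round, start the safeguard and let it choose $y_t$.

Let $\mathcal E_t$ be the event that $\sum_{i\le j}\big(1-(\gamma_i\wedge B_0)\big)>2\eta T$ for some $j\le t$. By Hoeffding's inequality,
$$\pi_T:=\mathbb P(\mathcal E_T)\le T\exp(-2\eta^2T/B_0^2).$$
Under truthful reports, the safeguard is active in round $t$ only on $\mathcal E_{t-1}$. Hence $|X_y^*-q|\le\pi_T$. Take $T\ge1/\eta$ so large that $\pi_T\le\epsilon$.

With $z(b)=1-e^{-b}$, the contract uses the tariffs
$$x_t=\alpha y_t+\kappa z+\eta\tau+\beta,\qquad\beta=\eta-\kappa X_z^*+\alpha(q-X_y^*).$$
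Here $0\le\beta\le5\eta/4$. Thus $x_t-\alpha y_t$ takes values in $[0,3\eta]$, and $x_t$ is a tariff. By construction, $X_x^*=W'(\tau)$.

**Step 3: The refund is nonnegative.** Over the rounds before the safeguard starts,
$$\sum_t(b_t-1)\ge-(3\eta T+1+\delta T)\ge-5\eta T.$$
Together with Lemma 4(i), this gives
$$TU(\tau)+\tau\sum_t\big(u_{y_t}(b_t)-\bar u_{y_t}\big)\ge-6\eta T.$$
The remaining part $x_t-\alpha y_t$ contributes at least $-3\eta T$ to (8). Since $W\ge\alpha U+9\eta$, the refund is nonnegative on every path.

**Step 4: Decomposing a deviation.** We claim that
$$\Delta(X_z-X_z^*)-\tfrac\tau2\Lambda_z\le4\Delta^2/\tau.\tag{10}$$
If $|\Delta|>\tau/4$, this follows from $|X_z-X_z^*|\le1$. Otherwise put $\lambda=1+2\Delta/\tau\in[1/2,3/2]$. For all $\gamma$ and $b$,
$$\begin{aligned}\Delta\gamma\big(z(b)-z(\gamma)\big)-\tfrac\tau2\ell_z(\gamma,b)&\le\tfrac\tau2\big[u_z(\lambda\gamma)-u_z(\gamma)-(\lambda-1)\gamma z(\gamma)\big]\\&\le\frac{\Delta^2}\tau\gamma^2e^{-\gamma/2}\le\frac{4\Delta^2}\tau.\end{aligned}$$
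The first inequality maximizes over $b$, and the second is Taylor's theorem. This proves (10).

Let $\Gamma=U(\sigma)-U(\tau)-q\Delta\ge0$, so that
$$W(\sigma)=W(\tau)+\Delta W'(\tau)+\alpha\Gamma+\eta\Delta^2/2.$$
From (9), (10), and $\tau>\eta$,
$$V-W(\sigma)\le\alpha\big[\Delta(X_y-X_y^*)-\tau\Lambda_y-\Gamma\big]-\frac{\kappa\eta}2\Lambda_z-\frac\eta4\Delta^2.\tag{11}$$

**Step 5: Distant types.** Suppose that $|\Delta|\ge\Delta_0$. Before the safeguard starts, the summand in Lemma 4(ii) has conditional mean $U(\tau)+q\Delta\le U(\sigma)$. Applying the lemma conditionally on the history at which the safeguard starts gives
$$U(\tau)+\Delta X_y-\tau\Lambda_y\le U(\sigma)+\epsilon.$$
The bracket in (11) is therefore at most $\epsilon+\pi_T\le\eta\Delta_0^2/4$, and $V\le W(\sigma)$.

**Step 6: Nearby types.** We claim that every strategy satisfies
$$|X_y-X_y^*|\le\Lambda_y+K\Lambda_z+\iota_T\sqrt{\Lambda_z},\qquad\iota_T=\Big(\frac T\delta+BL\Big)\sqrt{2e^B\pi_T}.\tag{12}$$
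Note that $\iota_T\to0$. Suppose that $|\Delta|\le\Delta_0$. Then $|\Delta|\le\tau$ and $K|\Delta|\le\kappa\eta/4$, so (11) and (12) give
$$V-W(\sigma)\le\iota_T|\Delta|\sqrt{\Lambda_z}-\frac{\kappa\eta}4\Lambda_z-\frac\eta4\Delta^2.$$
This is nonpositive once $\iota_T\le\eta\sqrt\kappa/2$.

To prove (12), let
$$d_t=|(b_t\wedge B)-(\gamma_t\wedge B)|,$$
and define $d_t^0$ in the same way with $B_0$. We have $\ell_z(\gamma_t,b_t)\ge e^{-B}d_t^2/2$, and likewise for $B_0$. Hence
$$\mathbb E\Big(\frac1T\sum_td_t\Big)^2\le2e^B\Lambda_z,\qquad\mathbb E\Big(\frac1T\sum_td^0_t\Big)^2\le2e^{B_0}\Lambda_z.\tag{13}$$

Run a truthful copy of the contract on the same $\gamma_t$, and denote its tariffs by $y_t^*$. Couple the noise so that, given the past and $(\gamma_t,b_t)$, the two signals in round $t$ differ with probability at most $d_t/\delta$.

Let $\mathcal N_t$ be the event that the signals differ in some round before $t$, and let $\mathcal H_t=\{\sum_{j<t}d_j^0>\eta T\}$. These events and $\mathcal E_{t-1}$ are determined before $\gamma_t$ is drawn. We bound the average over $t$ of $\mathbb E\,\gamma_t|y_t(b_t)-y_t^*(\gamma_t)|$ by considering four cases.

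1. Outside $\mathcal H_t\cup\mathcal E_{t-1}$, neither run has started the safeguard. The contribution is zero.

2. The event $\mathcal H_t$ contributes at most $\mathbb P(\mathcal H_t)\le K\Lambda_z$, by (13) and Markov's inequality.

3. The event $\mathcal E_{t-1}\cap\mathcal N_t$ contributes at most its probability. Later values are independent of the current noise, so a union bound, the Cauchy–Schwarz inequality, and (13) bound this probability by
$$\frac1\delta\sum_j\mathbb E[d_j;\mathcal E_T]\le\frac T\delta\sqrt{2e^B\pi_T\Lambda_z}.$$

4. On $\mathcal E_{t-1}\setminus\mathcal N_t$ we have $y_t=y_t^*$. Because $y_t$ is constant beyond $B$,
$$\ell_{y_t}(\gamma_t,b_t)\ge(\gamma_t-B)_+\,|y_t(b_t)-y_t(\gamma_t)|.$$
Hence $\gamma_t|y_t(b_t)-y_t(\gamma_t)|\le BLd_t+\ell_{y_t}(\gamma_t,b_t)$. The average contribution is at most $BL\sqrt{2e^B\pi_T\Lambda_z}+\Lambda_y$.

Adding the four contributions proves (12), so the mechanism is feasible. Its revenue is
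$$\tau W'(\tau)-W(\tau)=\alpha\big(\tau q-U(\tau)\big)+\eta\tau^2/2-9\eta\ \ge\ \tau q-U(\tau)-12\eta.\qquad∎$$

## Appendix B. Missing Proofs from Section 4

Both upper bounds on regret or lower bounds on revenue below use the tariff $x(b)=\min\{b/B,1\}^\chi$. Let
$$\lambda=\frac{\chi}{\chi+1-k},\qquad\psi(v)=\mathbb Eu_x(v\gamma).$$
On $[0,B]$ we have $bx(b)-ku_x(b)=(bx(b)-u_x(b))/\lambda$, and reports above $B$ do no better than $B$. Hence $\phi_{x,k}(\theta)=u_x(\lambda\theta)/\lambda$, and
$$D_x(s,k)=k\psi(1)-\psi(\lambda s)/\lambda.\tag{14}$$
By continuity, it suffices to verify (L) for $s>0$.

### B.1. Proof of Proposition 1

*Lower bound.* In (2), take $s=1/2$, $k=1/4$, $c=1/3$, and $p=v/3$. The expression in braces becomes
$$\tfrac14e^{-v/3}-\big(\tfrac14+\tfrac v6\big)e^{-v}.$$
Its derivative has the sign of $1+2v-e^{2v/3}$. This concave function vanishes at $0$ and is positive at $2.85$. The maximum is therefore attained at its second root $v^*>2.85$, where the value is
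$$v^*e^{-v^*}/3<0.95\,e^{-2.85}<0.055.$$
Lemma 2 gives $\rho(G)\ge\frac43(\frac12\ln2-0.055)>0.388$.

*Upper bound.* Let $a=1-3/(2e)<1/2$ and $U(\tau)=a\tau^2$, so that $r(U)=1-a=3/(2e)$. Since $C\ge0$, constraint (L) follows if $D_x(s,k)\ge a(k-s^2)$ for $k\in[s^2,1]$. Take $B=\chi=1$, so that $\psi(v)=v^2(1-e^{-1/v})$. As $D_x$ is concave in $k$, it suffices to check the two endpoints.

For $k=1$, note that on $(0,1]$,
$$\frac{\psi'(v)}{2v}=1-e^{-1/v}\Big(1+\frac1{2v}\Big)\ge a.$$
Thus $D_x(s,1)=\psi(1)-\psi(s)\ge a(1-s^2)$.

For $k=s^2$, equation (14) gives $D_x(s,s^2)=s^2g(s)/(2-s^2)$, where
$$g(s)=(2-s^2)(1-1/e)-1+e^{s-2/s}.$$
We have $g(1)=0$ and
$$g'(s)/s=(s^2+2)s^{-3}e^{s-2/s}-2(1-1/e).$$
The first term has logarithmic derivative $2s/(s^2+2)+(1-s)(2-s)/s^2>0$, so it is at most $3/e$. Hence $g'(s)/s\le5/e-2<0$, and $g\ge0$ on $(0,1]$.

*Lottery-free mechanisms.* Here $M=1/e$, so Theorem 3 gives the lower bound. Posting the price $1$ in each round has regret $T\max_\tau(\tau-e^{-1/\tau})=(1-1/e)T$, as in BKR's Proposition 6. ∎

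### B.2. Proof of Proposition 2

Let $\varphi$ be the standard normal density. For $p=e^{\varsigma v-\varsigma^2/2}$,
$$p\,\mathbb P(\gamma>p)=\int_v^\infty\varphi(w-\varsigma)\,e^{-\varsigma(w-v)}\,dw\le\frac1{\varsigma\sqrt{2\pi}}.$$
This bounds $M$. Theorem 2 then gives the bound on $\rho(G)$ and the upper bound on $R(1/2)$.

For the lower bound on revenue, let $\varsigma\ge1$, $\chi=1/\varsigma$, and $B=e^{\varsigma^2/2}$. Under the size-biased law $\gamma\,dG(\gamma)$, we have $(\gamma/B)^\chi=e^Z$ with $Z$ standard normal. The ratio $J(v)=\psi(v)/v$ is the expectation of $u_x(v\gamma)/(v\gamma)$ under this law. Since $u_x(b)/b$ is nondecreasing, for $0<v\le1$,
$$J(1)-J(v)\ge\frac{1-v^\chi}{1+\chi}\,\mathbb E[e^Z;Z\le0]\ge\frac{1-v^\chi}8,$$
where we used $\mathbb E[e^Z;Z\le0]=\sqrt e\,\mathbb P(Z\le-1)>1/4$. In particular, $J_1:=J(1)\in[1/8,1]$.

Let $\omega=1-(1+\varsigma)^{-1/\varsigma}$, which is asymptotic to $\ln\varsigma/\varsigma$. Concavity in $1-k$ gives $1-\lambda^\chi\ge(1-k)\omega$. By (14),
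$$D_x(s,k)=(k-s)J_1+s\big(J_1-J(\lambda s)\big)\ge(k-s)J_1+s(1-k)\,\omega/8.$$

Now take $U(\tau)=J_1\tau/2+\omega\tau^2/32$, and put
$$\mu=\frac12+\frac{\omega\tau(1+s)}{32J_1}\in\big[\tfrac12,1\big].$$
Using $k-s^2=(k-s)(1+s)+s(1-k)$, we obtain
$$\frac{kU(\tau)-U(s\tau)}\tau=\mu(k-s)J_1+\frac{\omega\tau}{32}\,s(1-k)\le\mu D_x(s,k)=D_{\mu x}(s,k)\le C(s,k).$$
Thus $U\in\mathcal U$. By Theorem 1(b), feasible mechanisms attain $R(1/2)\ge\omega/128-12\eta$ for arbitrarily small $\eta$. ∎
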